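# Lower Bounds for the Lipschitz Constant of Divided Differences Computed from Function Values, with an Application to the Gauss–Newton–Secant Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the Gauss–Newton–Secant method assume a Lipschitz condition, with a constant $M$, on a divided difference. We study the worst-case ratio $M/K$ in the Euclidean norm when $G:\mathbb R^p\to\mathbb R^m$ has a $K$-Lipschitz derivative. The divided difference is computed from $N$ values of $G$ by a deterministic, possibly nonlinear rule that has measurable nodes and is not told $K$. If the nodes do not depend on $G$, the ratio is at least $\frac14\sqrt{p/\ln N}$, however small the region. For $N\ge16p^2$, this bound is attained up to a factor of order $\sqrt{\ln\ln N}$ and an additive constant. For adaptive nodes and $m\ge p$, we prove a lower bound of order $(p^2/(N+p\ln p))^{1/4}$. In contrast, $2p+2$ values suffice for a center Lipschitz condition with constant $K$. As a consequence, we obtain zero-residual problems on which the convergence radius of Argyros et al. (2021) is of order $p^{-1/2}$, while the method converges from a ball of radius $1/5$.

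**Keywords:** nonlinear least squares problem; divided differences; Lipschitz condition; lower bound; radius of convergence

**MSC:** 65J15; 65H10; 65Y20

## 1. Introduction

Fitting a model to more measurements than it has parameters leads to a nonlinear least squares problem. Often the Jacobian is available for only one part of the residual, and the other part is known through its values. Such a problem has the form

$$\min_{x\in\mathbb R^p}\tfrac12\|F(x)+G(x)\|^2,\tag{1}$$

where $F,G:\mathbb R^p\to\mathbb R^m$, $m\ge p$, and $F$ is continuously differentiable. The Gauss–Newton–Secant method [1,2] is

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^T(F(x_n)+G(x_n)),\qquad A_n=F'(x_n)+G(x_n,x_{n-1}).\tag{2}$$

Here $G(x,y)$ is a first-order divided difference [3], that is, a matrix satisfying

$$G(x,y)(x-y)=G(x)-G(y).\tag{3}$$

For $G\equiv0$, this is the Gauss–Newton method, whose radius is studied in [4]. For $m=p$, it is the Newton–Secant method.

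The analysis in [2] rests on the classical condition [5,6]

$$\|G(x,y)-G(x',y')\|\le M(\|x-x'\|+\|y-y'\|).\tag{4}$$

Argyros et al. [1] enlarged the radius by imposing (4) only on a restricted ball around a solution $x^*$, together with the center condition

$$\|G(x,y)-G(x^*,x^*)\|\le M_0(\|x-x^*\|+\|y-x^*\|).\tag{5}$$

The same device is used in [7]. The radius of [1] is still at most of order $1/M$, so its quality depends on how small $M$ can be.

Condition (4) on a ball implies that $G'$ exists and is $2M$-Lipschitz there. Conversely, if $G'$ is $K$-Lipschitz, its mean over the segment $[y,x]$ is a divided difference with $M=K/2$ [6]. This mean, however, uses the derivative that method (2) is designed to avoid.

We ask what remains true when $G(x,y)$ is computed from $N$ values of $G$. The rules considered are deterministic, have Borel measurable nodes, and are not told $K$. Let $\Lambda$ denote the worst-case ratio $M/K$ of a rule in the Euclidean norm (Definition 2). We prove the following.

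- If the nodes depend only on $x$ and $y$, then $\Lambda\ge\frac14\sqrt{p/\ln N}$ (Theorem 1). Thus a dimension-free constant requires exponentially many nodes. The bound is nearly sharp for $N\ge16p^2$ (Corollary 1).
- If the nodes may depend on earlier values and $m\ge p$, then $\Lambda\ge\frac1{300}(p^2/(N+p\ln p))^{1/4}$ (Theorem 2).
- For the usual coordinatewise formula, $\Lambda=\sqrt{p-3/4}$ (Example 1).
- A rule with $2p+2$ nodes satisfies (5) with $M_0=K$ (Theorem 3).

Hence the worst-case radius of [1] decays with $p$ for every nonadaptive rule with subexponentially many nodes, and restricting the region does not prevent this. With the last rule above, the method itself has no such loss (Corollary 2).

Upper bounds of order $\sqrt p$ for the coordinatewise formula are routine; see, e.g., [8]. The accuracy of difference gradients is analyzed in [9]. Accuracy is not the obstacle here, since a difference quotient can be uniformly close to $G'$ and still oscillate rapidly. Recent lower bounds for Gauss–Newton methods [10] and for exact-value optimization [11,12] count the evaluations needed to reach a tolerance. We know of no earlier dimension-dependent lower bound on $M$ that holds for all formulas.

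Several of our tools come from elsewhere. Theorem 1 combines the extension theorem of Wells [13,14] with the near-orthogonality of a random direction to a finite set, as in [15]. Theorem 2 uses a spiked tensor model [16] and a change of measure in the spirit of [17]. Theorem 3 uses the rank-one correction of Gonzalez [18] and a discrete version of averaging a derivative over a cube (compare [15,19]).

Section 2 contains the bounds and their consequences for method (2). Section 3 treats two specific formulas. Section 4 lists the questions that remain open.

## 2. Lipschitz Constants and Local Convergence Analysis

We begin with auxiliary lemmas. Norms are Euclidean or spectral, and $\Omega(x,r)$ is the open ball. The class $\mathcal C_K$ consists of the maps $G:\mathbb R^p\to\mathbb R^m$ with a $K$-Lipschitz derivative. For a unit vector $v$ and a finite set $Z\subset\mathbb R^p$, put

$$\psi_v(z)=\tfrac12(v^Tz)^2,\qquad \kappa(Z,v)=\max_{a,b\in Z,\ a\ne b}\frac{|v^T(a-b)|}{\|a-b\|}\le1,$$

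with $\kappa=0$ if $Z$ is a single point.

**Lemma 1** ([13,14]). *Let $K>0$, and let numbers $f_a$ and vectors $g_a$ be given at the points $a$ of a finite subset of $\mathbb R^p$. Suppose that, for all $a,b$ in this set,*

$$\Big|f_b-f_a-\tfrac12(g_a+g_b)^T(b-a)\Big|\le\frac K4\|a-b\|^2-\frac1{4K}\|g_a-g_b\|^2.\tag{6}$$

*Then there is a function $\psi:\mathbb R^p\to\mathbb R$ with a $K$-Lipschitz gradient such that $\psi(a)=f_a$ and $\nabla\psi(a)=g_a$.*

**Lemma 2.** *Let $Z$ consist of distinct points $a_1,\dots,a_n$, and let $K>\kappa(Z,v)$. If each $b_i$ is sufficiently close to $a_i$, then some function with a $K$-Lipschitz gradient coincides with $\psi_v$ at all the points $a_i$ and $b_i$.*

**Proof.** At both $a_i$ and $b_i$, prescribe the value of $\psi_v$ and the gradient $\nabla\psi_v((a_i+b_i)/2)$. Since $\psi_v$ is quadratic, the left side of (6) vanishes for the pair $a_i,b_i$. The two gradients are equal, so (6) holds for this pair.

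For points with different indices $i,j$, the left side of (6) tends to zero as $b_i\to a_i$ and $b_j\to a_j$. The right side tends to

$$\frac{K^2\|a_i-a_j\|^2-(v^T(a_i-a_j))^2}{4K}>0.$$

Therefore, Lemma 1 applies. □

**Lemma 3.** *Let $v$ be uniformly distributed on the unit sphere of $\mathbb R^p$.*

*(a) For every unit vector $d$, $\mathbb E\,e^{tv^Td}\le e^{t^2/(2p)}$. If $Z$ has at most $N$ points, then, for $t>0$,*

$$\mathbb E\,\kappa(Z,v)\le2\sqrt{\ln N/p},\qquad \mathbb P(\kappa(Z,v)>t)\le N^2e^{-pt^2/2}.$$

*(b) Let $p\ge4$, let $\Pi$ be an orthogonal projection of rank at most $N$ on $\mathbb R^p\otimes\mathbb R^p$, and let $\tau\ge4(2N+p)/p^2$. Then*

$$\mathbb P(\|\Pi(v\otimes v)\|^2>\tau)\le e^{-p\tau/32}.$$

**Proof.** The odd moments of $v^Td$ vanish, and the moment of order $2j$ is

$$\frac{(2j-1)!!}{p(p+2)\cdots(p+2j-2)}\le\frac{(2j-1)!!}{p^j}.$$

This gives the first estimate. Since $\kappa$ is a maximum of at most $N^2$ such variables, $\mathbb Ee^{t\kappa}\le N^2e^{t^2/(2p)}$. The inequalities of Jensen and Markov now give the rest of (a).

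For (b), the identity $\mathbb Ev_iv_jv_kv_l=(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/(p(p+2))$ yields

$$\mathbb E\|\Pi(v\otimes v)\|^2\le(2N+p)/p^2\le\tau/4.$$

The function $\|\Pi(v\otimes v)\|$ is $\sqrt2$-Lipschitz on the sphere. An $L$-Lipschitz function on the sphere exceeds its mean by $t$ with probability at most $e^{-(p-2)t^2/(2L^2)}$ [20]. Take $t=\sqrt\tau/2$. □

**Lemma 4.** *Let $1\le k\le p$ and $\beta_k=(1+\sqrt{1-1/k})\sqrt{\lceil p/k\rceil}$. There is a formula $Pg=\sum_ig(a_i)w_i$, with weights $w_i\in\mathbb R^p$ and at most $2k^k\lceil p/k\rceil$ nodes $a_i$ in the closed unit ball, such that $Pg=\nabla g$ for affine $g$ and*

$$\|Pg\|\le\beta_k\operatorname{Lip}(g).\tag{7}$$

*Here $\operatorname{Lip}(g)$ is the Lipschitz constant on that ball.*

**Proof.** First work in $\mathbb R^k$, with the cube $Q=[-k/2,k/2]^k$. The $j$th component of the mean of $\nabla g$ over $Q$ is $1/k$ times the difference of the means of $g$ over the faces $\xi_j=\pm k/2$.

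Divide each face into $k^{k-1}$ unit cells, and replace its mean by the average over the cell centers. The resulting formula has $2k^k$ nodes and is exact for affine functions. The replacement changes each component by at most $(\sqrt{k-1}/k)\operatorname{Lip}(g)$. Hence the result has norm at most $(1+\sqrt{1-1/k})\operatorname{Lip}(g)$. Rescaling preserves these properties, so the cube can be shrunk into the unit ball if necessary.

In $\mathbb R^p$, split the coordinates into $\lceil p/k\rceil$ blocks of size at most $k$. Apply to each block the formula of its size, with the other coordinates set to zero. □

For $k=1$, we have $\beta_1=\sqrt p$, and $P$ is the central difference formula with nodes $\pm e_j/2$.

**Definition 1.** *A pair $(x,y)$ is regular if $x_j\ne y_j$ for all $j$. Given a regular pair, an $N$-node rule ($N\ge2$) evaluates $G$ successively at nodes $z_1,\dots,z_N\in\mathbb R^p$, where $z_i$ is a Borel function of $x,y,G(z_1),\dots,G(z_{i-1})$. It returns a matrix $G(x,y)$, which is an arbitrary function of $x,y$ and the $N$ values and satisfies (3) for all $G\in\bigcup_K\mathcal C_K$. The rule is nonadaptive if the nodes depend only on $x$ and $y$.*

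**Definition 2.** *A number $\lambda>0$ is a Lipschitz factor of a rule if, for every $K_0>0$, there is an open ball $U$ centered at the origin with the following property. Whenever $0<K\le K_0$ and $G\in\mathcal C_K$, condition (4) holds with $M=\lambda K$ for all regular pairs of points of $U$. We denote the infimum of the Lipschitz factors by $\Lambda$, with $\Lambda=\infty$ if there are none.*

**Remark 1.** Only regular pairs are used because the usual formulas divide by $x_j-y_j$. The ball $U$ may be arbitrarily small, so restricted conditions are covered.

The generalized condition of [1] is covered as well. Its right side is $\int_0^tM(\xi)\,d\xi$, where $t=\|x-x'\|+\|y-y'\|$ and $M(\cdot)$ is nondecreasing. On a convex set, subdividing the segment from $(x,y)$ to $(x',y')$ shows that it implies (4) with the constant $M(0+)$.

Both lower bounds come from the next lemma. If no two nodes differ by a vector close to the direction $v$, then $\psi_v$ can be imitated on the nodes by a much flatter function. The divided difference must then vary slowly, yet on average it has to follow $\nabla\psi_v$.

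**Lemma 5.** *Let $\lambda$ be a Lipschitz factor of a rule, and let $U=\Omega(0,2\rho)$ correspond to $K_0$. Put $V=\Omega(0,\rho)$, and fix $\zeta\in V$ with nonzero coordinates. Let*

$$G=W+s\,\psi_v\,u,$$

*where $u\in\mathbb R^m$ and $v\in\mathbb R^p$ are unit vectors, $W\in\mathcal C_w$, $w\ge0$, $s>0$, and $w+2s\le K_0$. Let $Z(x)$ be the set of nodes used for $G$ at the pair $(x+\zeta,x)$. Then*

$$s-w-C_V\lambda K_0\|\zeta\|\le2\lambda\Big(w+\frac s{|V|}\int_V\kappa(Z(x),v)\,dx\Big),\tag{8}$$

*where $C_V$ depends only on $V$.*

**Proof.** The function $f(x)=u^TG(x+\zeta,x)v$ is Lipschitz on $V$. We bound the mean of $\partial_vf$ from below and from above.

Let $e$ be a unit vector with nonzero coordinates. By (3), $G(x+te,x)e\to G'(x)e$ as $t\to0$. Also,

$$\|G(x+\zeta,x)-G(x+te,x)\|\le\lambda K_0\|\zeta-te\|.$$

Such vectors $e$ are dense in the sphere, so $\|G(x+\zeta,x)-G'(x)\|\le\lambda K_0\|\zeta\|$.

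The function $u^TG'(x)v=u^TW'(x)v+s\,v^Tx$ grows at rate at least $s-w$ in the direction $v$. Therefore, along a chord of $V$ in this direction with length $l$, the increment of $f$ is at least $(s-w)l-2\lambda K_0\|\zeta\|$. By Fubini's theorem, the mean of $\partial_vf$ over $V$ is at least the left side of (8).

It remains to prove that

$$|\partial_vf(x)|\le2\lambda\big(w+s\,\kappa(Z(x),v)\big)\quad\text{for almost every }x\in V.\tag{9}$$

For the fixed map $G$, the nodes $z_i(x)$ are Borel functions of $x$. Partition $V$ according to which equalities $z_i(x)=z_j(x)$ hold, and apply Lusin's theorem to each part. Up to a null set, $V$ is then a countable union of compact sets $E$ on which all nodes are continuous and the same equalities hold throughout.

The intersection of $E$ with a line has at most countably many isolated points. Hence, for almost every $x\in E$, the derivative $\partial_vf(x)$ exists, and there are points $x^{(n)}=x+t_nv\in E$ with $0\ne t_n\to0$.

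Fix such an $x$ and a number $K$ with $\kappa(Z(x),v)<K\le2$. For large $n$, Lemma 2 gives a function $\psi$ with a $K$-Lipschitz gradient that equals $\psi_v$ on $Z(x)\cup Z(x^{(n)})$. Put $\widetilde G=W+s\psi u\in\mathcal C_{w+sK}$.

By induction on the node index, the rule chooses the same nodes and reads the same values for $\widetilde G$ as for $G$. This holds at both pairs $(x+\zeta,x)$ and $(x^{(n)}+\zeta,x^{(n)})$, so the returned matrices are the same too. Condition (4) for $\widetilde G$ gives

$$|f(x^{(n)})-f(x)|\le2\lambda(w+sK)|t_n|.$$

Letting $n\to\infty$ and then $K\downarrow\kappa(Z(x),v)$ proves (9). □

**Theorem 1.** *Let $p,m\ge1$. Every rule satisfies $\Lambda\ge1/2$. Every nonadaptive $N$-node rule satisfies*

$$\Lambda\ge\frac14\sqrt{\frac p{\ln N}}.\tag{10}$$

**Proof.** Let $\lambda$ be a Lipschitz factor. Apply Lemma 5 with $W=0$, $w=0$, $s=1$ and $K_0=2$. Since $\kappa\le1$, letting $\zeta\to0$ gives $\lambda\ge1/2$.

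For a nonadaptive rule, $Z(x)$ does not depend on $v$. Averaging (8) over $v$ and using Lemma 3(a), we obtain

$$1-2C_V\lambda\|\zeta\|\le4\lambda\sqrt{\ln N/p}.$$

Letting $\zeta\to0$ proves (10). □

An adaptive rule could learn $v$ and then place nodes along it. To prevent this, we hide $v$ behind a random quadratic map $W$.

**Theorem 2.** *Let $m\ge p$. Every $N$-node rule, adaptive or not, satisfies*

$$\Lambda\ge\frac1{300}\Big(\frac{p^2}{N+p\ln p}\Big)^{1/4}.\tag{11}$$

**Proof.** Put $\tau=32(N+p\ln p)/p^2$ and $s=(32\tau)^{-1/4}$. It suffices to show that every Lipschitz factor satisfies $\lambda\ge s/48$. For $s\le12$, this follows from Theorem 1. Let $s>12$. Then

$$p\ge4,\qquad N\le p^2,\qquad s\le p^{1/4},\qquad p\tau\ge32\ln p,\qquad \tau\ge4(2N+p)/p^2.$$

We use only the first $p$ coordinates of $\mathbb R^m$. Let $\Gamma:\mathbb R^p\otimes\mathbb R^p\to\mathbb R^p$ have independent standard normal entries. Let $u,v$ be uniform unit vectors, independent of each other and of $\Gamma$. Define

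$$W(z)=\frac{\Gamma(z\otimes z)}{2\sqrt p},\qquad G=W+s\,\psi_v\,u.$$

*Step 1: the size of $W$.* The Lipschitz constant of $W'$ is at most $p^{-1/2}\sup a^T\Gamma(b\otimes c)$, with the supremum over unit vectors $a,b,c$. For $\alpha_i\in[-1,1]$, we have $1-\alpha_1\alpha_2\alpha_3\le\sum_i(1-\alpha_i)$. Thus the increments of this Gaussian process have variances no larger than those of $g_1^Ta+g_2^Tb+g_3^Tc$, where the $g_i$ are independent standard normal vectors.

By the Sudakov–Fernique inequality [21], the expected suprema are ordered in the same way. Hence the first is at most $3\sqrt p$, and $\mathbb P(W\in\mathcal C_6)\ge1/2$.

*Step 2: the observations.* Fix a regular pair, and let $Z=\{z_1,\dots,z_N\}$ be the nodes chosen for $G$. Apply the Gram–Schmidt process to the tensors $z_i\otimes z_i$. This gives $X_1,\dots,X_N$, where $X_i=0$ if no new direction appears. Put

$$\mu=s\sqrt p,\qquad a_i=\langle X_i,v\otimes v\rangle,\qquad Y_i=\Gamma X_i+\mu a_iu.$$

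If $X_i=0$, let $Y_i$ instead be an independent standard normal vector. Then

$$G(z_i)=\frac1{2\sqrt p}\sum_{j\le i}\langle z_i\otimes z_i,X_j\rangle Y_j.$$

Consequently, $z_i$ and $X_i$ are Borel functions of $Y_1,\dots,Y_{i-1}$. Because $X_i$ is orthogonal to the earlier tensors, the law of $Y_i$ given $u,v,Y_1,\dots,Y_{i-1}$ is normal with mean $\mu a_iu$ and covariance $I$.

Let $\mathbb P_0$ be the law under which the $Y_i$ are independent standard normal vectors, independent of $u,v$. Write $S_n=\sum_{i\le n}a_i^2$, with $S_0=0$, and, for $b\in\mathbb R^p$,

$$\ell_n(b)=\exp\Big(\mu\sum_{i\le n}a_i\,b^TY_i-\tfrac12\mu^2\|b\|^2S_n\Big).$$

For each fixed $b$, this is a $\mathbb P_0$-martingale with mean one. The density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal F_n=\sigma(u,v,Y_1,\dots,Y_n)$ is $\ell_n(u)$.

*Step 3: the rule rarely finds $v$.* Consider the event

$$\mathcal E=\{S_N>\tau\}\cup\{\kappa(Z,v)>1/s\}.$$

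Under $\mathbb P_0$, the vector $v$ is independent of $Z$ and of the $X_i$. Lemma 3 and the inequality $s^{-2}\ge s^{-4}=32\tau$ give

$$\mathbb P_0(\mathcal E)\le e^{-p\tau/32}+p^4e^{-16p\tau}\le2e^{-p\tau/32}.\tag{12}$$

Let $\nu$ be the largest $n\le N$ with $S_n\le\tau$. Since $S_{n+1}$ is $\mathcal F_n$-measurable, $\nu$ is a stopping time. Moreover, $\mathcal E\in\mathcal F_\nu$, because $\mathcal E$ contains the event $\{\nu<N\}$. Neither $\nu$ nor $\mathcal E$ involves $u$. Hence

$$\mathbb P(\mathcal E)=\mathbb E_0[\bar\ell\,\mathbf 1_{\mathcal E}],$$

where $\bar\ell$ is the average of $\ell_\nu(b)$ over the unit sphere. For unit vectors $b,b'$, we have

$$\ell_\nu(b)\ell_\nu(b')=\ell_\nu(b+b')\,e^{\mu^2S_\nu b^Tb'}\le\ell_\nu(b+b')\big(1+e^{\mu^2\tau b^Tb'}\big).$$

Optional stopping and Lemma 3(a) yield

$$\mathbb E_0\bar\ell^{\,2}\le1+e^{\mu^4\tau^2/(2p)}\le2e^{p\tau/64}.$$

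By (12) and the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E)\le2e^{-p\tau/128}\le2p^{-1/4}\le2/s.$$

Therefore, $\mathbb E\,\kappa(Z,v)\le3/s$ for every regular pair.

*Step 4: conclusion.* By Step 1, the conditional expectation of $\kappa(Z,v)$ given $W\in\mathcal C_6$ is at most $6/s$. On this event, apply Lemma 5 with $w=6$ and $K_0=6+2s$. Taking conditional expectations in (8) and letting $\zeta\to0$, we obtain $s-6\le24\lambda$. Thus $\lambda\ge s/48$. □

Next, we construct rules that nearly attain (10). Fix $k$, and take $P$ and $\beta=\beta_k$ from Lemma 4. For $x\ne y$, put

$$c=\frac{x+y}2,\qquad d=\|x-y\|,\qquad e=\frac{x-y}d,\qquad \delta=\frac d{4\beta},$$

and define

$$J=\frac1\delta\sum_iG(c+\delta a_i)w_i^T,\qquad G(x,y)=J(I-ee^T)+\frac{G(x)-G(y)}d\,e^T.\tag{13}$$

On the diagonal, we use the continuous extension $G(x,x)=G'(x)$.

**Theorem 3.** *Formula (13) is a nonadaptive linear rule with at most $2k^k\lceil p/k\rceil+2$ nodes. For every $G\in\mathcal C_K$, it satisfies (4) on the whole space with $M=(\beta_k/2+5/4)K$. Moreover, for all $x,y,z$,*

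$$\|G(x,y)-G'(z)\|\le K(\|x-z\|+\|y-z\|).\tag{14}$$

**Proof.** Identity (3) is immediate. By mollification, we may assume that $G$ is smooth.

Let $\psi=u^TG$ for a unit vector $u$. Then $J^Tu=\delta^{-1}P[\psi(c+\delta\,\cdot)]$. We apply (7) to the following three functions of $a$, where $v$ is a unit vector:

$$\psi(c+\delta a)-\delta\nabla\psi(c)^Ta,\qquad \partial_v\psi(c+\delta a),\qquad \delta\nabla\psi(c+\delta a)^Ta-\psi(c+\delta a).$$

On the unit ball, their Lipschitz constants are at most $K\delta^2$, $K\delta$ and $K\delta^2$, respectively. Regarding $J$ as a function of $c$ and $\delta$, we obtain

$$\|J-G'(c)\|\le\beta K\delta=Kd/4,\qquad \|\partial_vJ\|\le\beta K,\qquad \|\partial_\delta J\|\le\beta K.\tag{15}$$

Let $\bar G$ be the mean of $G'$ over $[y,x]$. Then $\|\bar G-G'(c)\|\le Kd/4$ and

$$G(x,y)=J(I-ee^T)+\bar Gee^T.$$

Hence $\|G(x,y)-G'(c)\|\le Kd/2$. This implies (14), and also continuity on the diagonal.

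Now move $(x,y)$ along a segment with speed $\|\dot x\|+\|\dot y\|=1$. Off the diagonal, $\|\dot c\|\le1/2$ and $|\dot\delta|\le1/(4\beta)$. The derivatives of $ee^T$ and $\bar G$ have norms at most $1/d$ and $K/2$, respectively. Also, $\|\bar G-J\|\le Kd/2$. By (15), the derivative of $G(x,y)$ has norm at most

$$\Big(\frac\beta2+\frac14\Big)K+\frac K2+\frac{Kd}2\cdot\frac1d=\Big(\frac\beta2+\frac54\Big)K.$$

Integration and continuity give (4). □

**Corollary 1.** *For $N\ge16p^2$, the infimum $\Lambda(p,N)$ of $\Lambda$ over all nonadaptive $N$-node rules satisfies*

$$\frac14\sqrt{\frac p{\ln N}}\le\Lambda(p,N)\le2\sqrt{\frac{p\ln\ln N}{\ln N}}+\frac94.$$

**Proof.** The lower bound is (10). Take the largest $k\le p$ with $k^k\le\sqrt N$. Rule (13) then has at most $2p\sqrt N+2\le N$ nodes and satisfies $\Lambda\le\sqrt{\lceil p/k\rceil}+5/4$.

If $k=p$, this equals $9/4$. Otherwise, $(k+1)\ln(k+1)>\frac12\ln N$, which gives $k\ge\ln N/(4\ln\ln N)$. It remains to use $\sqrt{\lceil p/k\rceil}\le\sqrt{p/k}+1$. □

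We now return to method (2). The next lemma uses only center conditions. Arguments of this kind are standard (compare [22]), and we include one for comparison with [1].

**Lemma 6.** *Suppose that (3), (5) and $\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|$ hold on $\mathbb R^p$. Put $A_*=F'(x^*)+G(x^*,x^*)$, $R=F(x^*)+G(x^*)$ and $T_0=L_0+2M_0>0$. Assume that*

$$A_*^TR=0,\qquad \|R\|\le\eta,\qquad \|(A_*^TA_*)^{-1}\|\le B,\qquad h=BT_0\eta<1.$$

*Then method (2) is well defined and converges to $x^*$ for all $x_{-1},x_0\in\Omega(x^*,r_0)$, where*

$$r_0=\frac{7-\sqrt{9+40h}}{10\sqrt B\,T_0}.$$

**Proof.** Let $x_n$ and $x_{n-1}$ be within distance $\rho<r_0$ of $x^*$. Put $\sigma=B^{-1/2}$ and $t=T_0\rho/\sigma$. Then $\|A_n-A_*\|\le\sigma t$, so the singular values of $A_n$ are at least $\sigma(1-t)$. Furthermore,

$$F(x_n)+G(x_n)=R+A_*(x_n-x^*)+\omega,\qquad \|\omega\|\le T_0\rho^2/2.$$

It follows that

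$$x_{n+1}-x^*=(A_n^TA_n)^{-1}\Big[A_n^T\big((A_n-A_*)(x_n-x^*)-\omega\big)-(A_n-A_*)^TR\Big],$$

and hence

$$\|x_{n+1}-x^*\|\le\Big(\frac{3t}{2(1-t)}+\frac h{(1-t)^2}\Big)\rho.$$

The factor in parentheses increases with $\rho$ and is less than one for $\rho<r_0$. Thus the larger of two consecutive errors decreases by a fixed factor every two steps. □

**Corollary 2.** *Let $m\ge p$, fix a rule, and let $0<\lambda<\Lambda$. There are $K>0$ and a zero-residual problem (1), with $F$ affine, $G\in\mathcal C_K$, $x^*=0$ and $A_*^TA_*=I$, that has the following properties.*

*(a) Every radius $r_*$ obtainable for this rule from Theorem 1 or Corollary 3 of [1] satisfies $r_*\le1/(\lambda K)$.*

*(b) With rule (13) and $k=1$, method (2) converges for all $x_{-1},x_0\in\Omega(0,1/(5K))$.*

**Proof.** Since $\lambda$ is not a Lipschitz factor, there is a $K_0$ for which no ball has the property in Definition 2. Take $U=\Omega(0,1/(\lambda K_0))$. We obtain $K\le K_0$ and $G\in\mathcal C_K$ for which (4) fails on $U$ with $M=\lambda K$.

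Let $F(x)=Ex-G(0)-G'(0)x$, where the matrix $E$ has orthonormal columns. Then $x^*=0$ has zero residual. The center condition and (3) force $G(0,0)=G'(0)$, so $A_*=E$. Consequently, the bounds $B\ge\|(A_*^TA_*)^{-1}\|$ and $\alpha\ge\|A_*\|$ used in [1] are at least one.

In [1], $r_*$ is the zero of a function $q$, and $\Omega(x^*,r_*)$ must lie in the domain $D$. The restricted region is $D\cap\Omega(x^*,\gamma)$, where $\varphi(\gamma)=1$ for an increasing nonnegative function $\varphi$. Dropping nonnegative terms in the definition of $q$ [1, Equation (21)] gives

$$q(r)+1\ge\varphi(r)+B\alpha\int_0^rM(\xi)\,d\xi.$$

The same inequality, with $M$ constant, holds for the quadratic whose root is the radius in Corollary 3 of [1]. Hence $r_*\le\gamma$ and $M(0+)r_*\le1$.

By Remark 1, condition (4) holds on $\Omega(0,r_*)$ with the constant $1/r_*$. If $r_*>1/(\lambda K)$, this ball contains $U$ and the constant is smaller than $\lambda K$, a contradiction. This proves (a).

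Part (b) follows from (14) and Lemma 6 with $B=1$, $h=0$ and $T_0=2K$. □

## 3. Numerical Examples

We examine two specific formulas. The tabulated numbers are values of closed expressions, rather than results of computer runs.

**Example 1.** *The coordinatewise divided difference has the columns*

$$G(x,y)e_j=\frac{G(x_1,\dots,x_j,y_{j+1},\dots,y_p)-G(x_1,\dots,x_{j-1},y_j,\dots,y_p)}{x_j-y_j}.$$

*For this rule, $\Lambda=\sqrt{p-3/4}$.*

The $j$th column equals $\int_0^1G'(z_j(t))e_j\,dt$, where

$$z_j(t)=(x_1,\dots,x_{j-1},\,y_j+t(x_j-y_j),\,y_{j+1},\dots,y_p).$$

Replacing $x$ by $x'$ changes the first column by at most $K\|x-x'\|/2$ and every other column by at most $K\|x-x'\|$. The same holds for $y$, with the last column in place of the first. Estimating by the Frobenius norm gives $\Lambda\le\sqrt{p-3/4}$.

For the converse, fix a small $\varepsilon>0$. Choose a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[\ln\varepsilon,\ln2]$ and satisfies $|\chi'|,|\chi''|\le\varepsilon$. Choose $y_1>0$ arbitrarily small and $0<y_{j+1}\le y_j/2$ so that the functions $\chi_j(\xi)=\chi(\ln(\|\xi\|/y_j))$ have disjoint supports. Put

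$$\psi(\xi)=\tfrac12\chi_1(\xi)\xi_1^2+\sum_{j\ge2}\chi_j(\xi)\xi_1\xi_j.$$

Since $\|\nabla\chi_j\|\le\varepsilon/\|\xi\|$ and $\|\nabla^2\chi_j\|\le2\varepsilon/\|\xi\|^2$, we have $\|\nabla^2\psi\|\le1+3\varepsilon$.

At $x=0$, we have $\varepsilon y_j\le\|z_j(t)\|\le2y_j$ for $t\le1-\varepsilon$, and therefore $\partial_1\partial_j\psi(z_j(t))=1$ for these $t$. The derivatives of the entries of $\psi(x,y)$ with respect to $x_1$ are thus

$$\int_0^1t\,\partial_1^2\psi(z_1(t))\,dt=\tfrac12+O(\varepsilon),\qquad \int_0^1\partial_1\partial_j\psi(z_j(t))\,dt=1+O(\varepsilon)\quad(j\ge2).$$

Taking $G=\psi u$ with a unit vector $u$, and letting $\varepsilon\to0$, gives $\Lambda\ge\sqrt{p-3/4}$.

**Example 2.** *For rule (13) with $k=1$, which has $2p+2$ nodes, and for $p\ge2$,*

$$\sqrt{(p-1)/8}\le\Lambda\le\sqrt p/2+5/4.$$

The upper bound is Theorem 3. For the lower bound, take $x=-y=(d/2)e_p$ with any $0<d<2\sqrt{8/(p-1)}$, and put $\varepsilon=\delta/2$. At the nodes $\pm\varepsilon e_j$, $j<p$, prescribe the value zero and the gradient $\pm(\varepsilon/\sqrt2)e_p$. These data satisfy (6) with $K=1$. Let $\psi$ be the resulting extension.

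Translate both $x$ and $y$ by $te_p$. Each of the first $p-1$ entries of $\psi(x,y)$ has derivative $1/\sqrt2$ at $t=0$. Hence $2M\ge\sqrt{(p-1)/2}$ on any ball containing $x$ and $y$. By continuity, the same bound follows from regular pairs alone. Since $d$ can be arbitrarily small, the lower bound is proved.

Now consider problem (1) with $m=p+1$, $0\le\eta<1/2$, and

$$F(x)=\begin{pmatrix}x\\ \eta-\psi(0)-\nabla\psi(0)^Tx\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\ \psi(x)\end{pmatrix}.$$

Since $\|F(x)+G(x)\|^2\ge\eta^2+(1-\eta)\|x\|^2$, the solution is $x^*=0$. We may take $B=\alpha=M_0=1$ and $L_0=0$.

As in Corollary 2, every radius obtainable from [1] is at most $\sqrt{8/(p-1)}$. Table 1 compares this bound with two other values for $\eta=0$. The first is the radius given by [1, Equation (63)] with $L=0$ and $M=\sqrt p/2+5/4$. The second is the radius of Lemma 6.

**Table 1.** Radii for Example 2 with $\eta=0$, rounded to three digits.

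| $p$ | Radius from [1] | Upper bound on every radius from [1] | Radius from Lemma 6 |
|---|---|---|---|
| $10^3$ | 0.0440 | 0.0895 | 0.200 |
| $10^4$ | 0.0175 | 0.0283 | 0.200 |
| $10^6$ | 0.00197 | 0.00283 | 0.200 |

On this problem, the radius of [1] can therefore be enlarged by a factor of order $\sqrt p$ without changing the method.

The example also measures what [1] gains over [2]. The residual condition $B(L_0+2M_0)\eta<1$ of [1] holds for all $\eta<1/2$. The older condition has the full Lipschitz constants on $D$ in place of $L_0$ and $M_0$. For $D=\mathbb R^p$, it requires $\eta<\sqrt{2/(p-1)}$.

## 4. Conclusions

For maps with a Lipschitz derivative, the center and the full Lipschitz conditions on a divided difference have very different costs. A dimension-free center constant is available with $2p+2$ function values. Among the rules of Definition 1, a dimension-free full constant needs exponentially many values if the nodes are nonadaptive. If the nodes are adaptive and $m\ge p$, it needs at least a number of order $p^2$. Shrinking the region does not help, whereas dropping the full condition removes the dependence on $p$ from the radius of method (2).

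These are worst-case statements, and they assume no bound on higher derivatives. Three questions remain open:

1. Can the factor $\sqrt{\ln\ln N}$ in Corollary 1 be removed? A gap of the same size occurs in the Lipschitz extension bounds of [15].
2. What is the correct order for adaptive rules? We do not claim that (11) is sharp, and it gives no growth in $p$ when $N\ge p^2$.
3. Can a nonlinear rule do better when it is given $K$ as an input?

## References

1. Argyros, I.K.; Shakhno, S.; Iakymchuk, R.; Yarmola, H.; Argyros, M.I. Gauss–Newton–Secant method for solving nonlinear least squares problems under generalized Lipschitz conditions. *Axioms* **2021**, *10*, 158.
2. Shakhno, S.M.; Iakymchuk, R.P.; Yarmola, H.P. An iterative method for solving nonlinear least squares problems with nondifferentiable operator. *Mat. Stud.* **2017**, *48*, 97–107.
3. Ulm, S. On generalized divided differences. *Izv. ESSR Ser. Phys. Math.* **1967**, *16*, 13–26. (In Russian)
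4. Ferreira, O.P.; Gonçalves, M.L.N.; Oliveira, P.R. Local convergence analysis of the Gauss–Newton method under a majorant condition. *J. Complex.* **2011**, *27*, 111–125.
5. Schmidt, J.W. Eine Übertragung der Regula Falsi auf Gleichungen in Banachräumen I, II. *Z. Angew. Math. Mech.* **1963**, *43*, 1–8, 97–110.
6. Potra, F.A.; Pták, V. *Nondiscrete Induction and Iterative Processes*; Pitman: Boston, MA, USA, 1984.
7. Argyros, I.K.; Shakhno, S. Local convergence analysis of the Gauss–Newton–Kurchatov method. *arXiv* **2019**, arXiv:1906.03505.
8. Ehrhardt, M.J.; Riis, E.S.; Ringholm, T.; Schönlieb, C.-B. A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method. *arXiv* **2018**, arXiv:1805.06444.
9. Berahas, A.S.; Cao, L.; Choromanski, K.; Scheinberg, K. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* **2022**, *22*, 507–560.
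10. Yudin, N.; Gasnikov, A. Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems. *arXiv* **2026**, arXiv:2612.00355.
11. Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. *arXiv* **2026**, arXiv:2607.13335.
12. Zhang, H.; Zhang, C.; Qi, Z.; Lin, Z. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. *arXiv* **2026**, arXiv:2607.16558.
13. Wells, J.C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differ. Geom.* **1973**, *8*, 135–152.
14. Le Gruyer, E. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.* **2009**, *19*, 1101–1118.
15. Johnson, W.B.; Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **1984**, *26*, 189–206.
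16. Richard, E.; Montanari, A. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems 27*, 2014.
17. Simchowitz, M.; El Alaoui, A.; Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.
18. Gonzalez, O. Time integration and discrete Hamiltonian systems. *J. Nonlinear Sci.* **1996**, *6*, 449–467.
19. Godefroy, G.; Kalton, N.J. Lipschitz-free Banach spaces. *Stud. Math.* **2003**, *159*, 121–141.
20. Ledoux, M. *The Concentration of Measure Phenomenon*; American Mathematical Society: Providence, RI, USA, 2001.
21. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
22. Dennis, J.E. Toward a unified convergence theory for Newton-like methods. In *Nonlinear Functional Analysis and Applications*; Rall, L.B., Ed.; Academic Press: New York, NY, USA, 1971; pp. 425–472.
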